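# Competitive AllReduce with Arbitrary Stragglers

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for straggler-aware AllReduce cover GPUs that arrive late or run at a fixed reduced speed. We study exact AllReduce when the bandwidth of every GPU can change arbitrarily during the collective, including dropping to zero. We propose LedgAR, a deterministic algorithm that needs no forecast. Suppose the fastest of the $n$ GPUs is never more than $\rho$ times faster than the *average* GPU. Then LedgAR finishes no later than the best clairvoyant schedule does on a buffer $4(\rho+1)$ times larger. We prove a matching $\Omega(\rho)$ lower bound for $\rho\le n^{1-\varepsilon}$, against all randomized and nonlinear algorithms. When only $o(n)$ GPUs straggle at a time, a variant achieves the factor $2+o(1)$ and keeps the $2\times$ speedup of StragglAR for a late GPU. Coding is essential: deterministic algorithms that only reduce and forward chunks lose a factor $\Omega(n)$ already at $\rho=3$.

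| | Slot 1 | Slot 2 | Slot 3 |
|---|---|---|---|
| Rank $i$ | **stalled** | runs | runs |
| Rank $r$ | runs | **stalled** | runs |
| Rank $j$ | runs | runs | **stalled** |
| All others | run | run | run |

*Figure 1: A moving straggler. With enough bandwidth, AllReduce fits in these three slots. A schedule that routes a chunk from $i$ to $j$ through $r$ cannot finish in them at any bandwidth.*

## 1 Introduction

AllReduce gives every GPU (or *rank*) the sum of all ranks' buffers, so one slow rank can hold up a whole training or inference job. Devraj et al. [1] showed that the waiting time can be put to use. If one rank is sufficiently late, their StragglAR algorithm finishes about one buffer transfer after its arrival, where Ring needs two.

Throttling, congestion and link faults also strike while the collective is running. Figure 1 shows the consequence. Ring, Recursive Halving/Doubling and StragglAR each commit to moving some chunk from a rank $i$ to a rank $j$ through a third rank $r$. In the figure, $r$ cannot receive that chunk until $j$ has stalled. Yet $j$ could have collected every other input in slot 1 and heard from $i$ in slot 2. We ask whether one algorithm can keep up with the best schedule in hindsight on *every* straggler pattern.

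**Our key insight.** A partial sum held by one rank is unavailable when that rank stalls. Copying it creates overlapping partial sums, which cannot be added. We therefore separate adding from copying. Each contribution is added exactly once to a small coded *ledger* that any large enough set of ranks can update. Ledger entries carry version numbers and can be copied freely.

**Our proposal.** LedgAR gives a rank the exact sum as soon as each other rank could have sent it $4(\rho+1)$ buffers, had the whole cluster served that single transfer with knowledge of the future. For example, the factor is constant if 1% of the ranks run at full speed at every moment, however often that 1% changes. We also show that the linear dependence on $\rho$ is unavoidable. To our knowledge, these are the first tight competitive bounds for AllReduce under arbitrarily varying bandwidth.

## 2 Background and Related Work

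On a healthy switch with $n$ ranks, buffers of size $s$ and inverse bandwidth $\beta$, Ring has bandwidth cost $2\frac{n-1}{n}s\beta$. This is optimal in the standard model [2]. Late arrivals are treated by Proficz [3] and by StragglAR [1]. Chen et al. [4] give lower bounds and algorithms for ranks with fixed degraded bandwidth, and leave fluctuating bandwidth open. Recent capacity results [5, 6] concern static networks.

**Related Work.** For *broadcast* in dynamic networks, random linear network coding is optimal in hindsight [7, 8]. For *aggregation*, online impossibility results are known when data cannot be copied or each node transmits only once [9, 10]. We impose neither restriction. Burckhardt et al. [11] prove linear lower bounds on the state of replicated counters. A counter must answer every intermediate read, whereas AllReduce needs only one final sum.

LedgAR draws on several existing ideas:

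- Versioned single-writer entries come from replicated counters [12].
- Writing a value through whichever positions are available is the idea behind codes for defective memories [13].
- The mixing steps combine network coding [7] with two-hop load balancing [14].
- The variant for $\rho<2$ uses coded storage with additive updates, of the kind studied by Jia and Jia [15]. Such storage needs readers and writers to share servers, which LedgAR does not.

## 3 LedgAR: An AllReduce Algorithm for Arbitrary Stragglers

**Cost model.** There are $n\ge3$ ranks on a switch. Rank $i$ holds $x_i\in\mathbb F^s$ for a finite field $\mathbb F$. A large enough prime field represents fixed-point sums exactly.

Time is divided into slots. A *trace* assigns rank $i$ a volume $v_i(t)\ge0$ in slot $t$. During the slot, ranks may exchange any finite sequence of point-to-point messages, provided rank $i$ sends at most $v_i(t)$ symbols and receives at most $v_i(t)$ symbols. This is the $\alpha$–$\beta$ model with $\alpha=0$ and with $\beta$ depending on rank and time.

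As usual in bandwidth analysis, data is finely divisible. Formally, the ratios $v_i(t)/s$ come from a fixed finite set of rationals, and our algorithms take $s$ to be a multiple of the finitely many denominators that arise. Grouping symbols into elements of an extension field preserves sums, so we may assume $|\mathbb F|>2^n$.

**Online algorithms.** All ranks learn the volumes of a slot when it begins. The senders, receivers and lengths of messages may depend on the trace so far and on shared random coins. Message contents are arbitrary functions of what the sender knows. A *clairvoyant schedule* is a deterministic, error-free protocol designed for one trace.

An online algorithm is **$c$-competitive** on a class of traces if, on each of them, it finishes no later than the best clairvoyant schedule for buffers of size $cs$. Thus $c$ times the bandwidth compensates for not knowing the future [16]. We use this measure rather than a ratio of times because an adversary can freeze an unfinished rank indefinitely once the clairvoyant schedule has served it.

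**Skew.** Let $\rho=n/k$ for an integer $1\le k\le n$. A trace has *skew at most $\rho$* if in every slot
$$\max_i v_i(t)\le \rho\cdot\frac1n\sum_i v_i(t).$$
If ranks either run at full speed or stall, this says that at least $k$ run in each slot in which any rank runs.

**The single-transfer benchmark.** For a set $U$ of ranks, put $v_t(U)=\sum_{r\in U}v_r(t)$ and $h_t(U)=\min\{v_t(U),v_t(U^c)\}$. For $i\ne j$, define
$$\Phi_{ij}(a,T)=\min_{i\in U_a\subseteq\cdots\subseteq U_T\not\ni j}\ \sum_{t=a}^T h_t(U_t),\qquad \Phi_j(T)=\min_{i\ne j}\Phi_{ij}(1,T).$$
By max-flow min-cut, $\Phi_{ij}(a,T)$ is the most that $i$ could deliver to $j$ in slots $a,\dots,T$ with every rank relaying.

### 3.1 Algorithm Design

**The ledger.** Cut each buffer into *stripes*. A stripe has $k$ blocks of $B$ symbols. For every stripe $p$, each rank $r$ hosts a one-block *register* $z_{r,p}$, initially zero. If $R$ is the number of registers, the ledger has size
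$$RB=ns/k=\rho s.$$

Fix distinct $\xi_1,\dots,\xi_n\in\mathbb F$ and let $g_r=(1,\xi_r,\dots,\xi_r^{k-1})$. Any $k$ of these vectors form a basis. Hence, for *any* set $H$ of $k$ hosts, a stripe can be written as $\sum_{r\in H}g_r\otimes d_r$ with blocks $d_r$. To *deposit* stripe $p$, a rank sends $d_r$ to each $r\in H$, which adds it to $z_{r,p}$. Once every rank has deposited stripe $p$,
$$\sum_{r=1}^n g_r\otimes z_{r,p}=\text{stripe } p \text{ of } \sum_i x_i. \tag{1}$$

**Versions.** The *version* of a register is the last slot in which it received a deposit. For each register, a rank keeps linear equations about the newest version it has heard of and discards older ones. Versions and coefficients are determined by the trace, so sending an equation costs one symbol.

> **Algorithm 1: One slot of LedgAR** (volumes $v_r$, total $V>0$)
>
> 1. **Deposit.** Each rank $i$ deposits its next $v_i/4$ symbols, or whatever remains. It chooses hosts so that rank $r$ gets a fraction $v_r/V$ of the blocks.
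> 2. **Receipt.** After adding all deposits, each host returns the new value of each register to every rank that just deposited into it.
> 3. **Mix.** For each register and each pair $(r,j)$, rank $r$ sends rank $j$ a total of $v_rv_j/(4RV)$ linear combinations of its equations. Lemma 3 supplies the coefficients.
> 4. **Mix again.** Repeat step 3.
>
> A rank that knows the final value of every register outputs the sum using (1).

Receipts are what make the algorithm competitive. The last rank to deposit into a register learns its final value, and it does so early in its own running time. Nothing then depends on the host. The clairvoyant schedule must have a route from that depositor to every rank, and mixing carries the register along the same route.

### 3.2 Communication Complexity

**Theorem 1.** *On every trace of skew at most $\rho$, LedgAR gives rank $j$ the exact sum by the end of slot $T$ whenever $\Phi_j(T)\ge4(\rho+1)s$. In particular, it is $4(\rho+1)$-competitive.*

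The proof is in Appendix A. The term $4s$ pays for depositing, and $4\rho s$ pays for spreading the ledger. Remark 1 removes the need to know $\rho$.

When $\rho<2$, any two sets of $k$ hosts overlap. Ranks can then read the sum from the hosts directly, which gives better constants.

**Theorem 2.** *There are deterministic online algorithms with the following guarantees.*

*(a) For skew at most $\rho<2$, rank $j$ finishes by slot $T$ whenever $\Phi_j(T)\ge\frac{2}{2-\rho}s$. The algorithm is $\frac{2}{2-\rho}$-competitive.*

*(b) Suppose full speed is volume $b$, and in each slot at most $f\ge1$ ranks have less. Let $\delta=\sqrt{f/n}\le1/16$, and let slots be short enough that $b\le\delta s$. For some $s^+=(1+O(\delta))s$, a single algorithm finishes at rank $j$ by slot $T$ under any one of these conditions:*

- *(i) $\Phi_j(T)\ge2s^+$;*
- *(ii) $\Phi_j(T)\ge s^+$, $bT\ge2s^+$, and $j$ never slows down after running at full speed;*
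- *(iii) no rank loses more than volume $\Delta$ in total, and $bT\ge s^++\Delta+\max\{s^+,\Delta\}$.*

The proof is in Appendix B. For $f=o(n)$, condition (i) gives ratio $2+o(1)$ however the stragglers move. Condition (ii) shows that this robustness is asymptotically free in the cases studied before:

| Trace | Time from Theorem 2(b), to leading order | Matches |
|---|---|---|
| No straggler | $2s\beta$ | Ring [2] |
| One rank late by $D$ | $\max\{2s\beta,\ D+s\beta\}$ | StragglAR [1] |
| $f$ ranks with fixed slowdowns, the largest being $\ell$ | $\max\{2,\ell\}\,s\beta$ | The lower bound of [4] |

## 4 Lower Bounds

### 4.1 Scaling with Skew

**Theorem 3.** *Let $2\le k<n$, $\rho=n/k$ and $d=\lceil\log_k\rho\rceil$, and let a buffer have at least 8 bits. Suppose that, for every trace of skew at most $\rho$ and every input, a randomized online algorithm is correct and $c$-competitive with probability at least $3/4$. Then*
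$$c\ge\frac1{16}\Big\lfloor\frac{\rho}{20d}\Big\rfloor .$$

If $\rho\le n^{1-\varepsilon}$, then $d\le\lceil1/\varepsilon\rceil$. Together with Theorem 1, this shows that **the optimal competitive ratio is $\Theta(\rho)$** throughout that range, for each fixed $\varepsilon>0$.

The proof is in Appendix C. Messengers leave with information about overlapping sets of inputs, and the trace reveals only later which messengers will meet. Their overlap must then be subtracted. Early messengers cannot predict the overlap, and the last messenger has no room to correct for all of them.

### 4.2 The Need for Coding

Call an algorithm *uncoded* if every symbol it sends or outputs belongs to one coordinate of the buffer and is computed only from local and received symbols of that coordinate. This includes every algorithm that reduces and forwards chunks, however adaptively it routes them.

**Theorem 4.** *Let $6\mid n$. Every deterministic uncoded online algorithm has competitive ratio greater than $n/12$ on traces of skew at most 3.*

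LedgAR has ratio 16 on the same traces. Finally, the factor 2 in Theorem 2 cannot be improved without beating Ring on a healthy cluster.

**Proposition 1.** *A deterministic algorithm that is $c$-competitive when at most one rank stalls yields a synchronous AllReduce in which each rank sends and receives at most $cs$ symbols.*

Both proofs are in Appendix C.

**Limitations.** These are bandwidth results, and we report no experiments. We ignore message latency and coding time. We assume that current speeds are observable and that send and receive speeds are equal. LedgAR stores up to $\rho s$ ledger symbols per rank, and its arithmetic does not apply directly to floating-point sums. For $\rho=n^{1-o(1)}$, our bounds differ by a factor of up to $O(\log n)$. Topologies other than a switch remain open.

## 5 Conclusion

The cost of not knowing future stragglers is governed by the ratio of the fastest rank's speed to the average speed. When that ratio is bounded, exact AllReduce stays within a constant bandwidth factor of a single point-to-point transfer planned in hindsight. Achieving this deterministically requires coding across chunks.

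# Appendix

## A Proof of Communication Complexity

**Lemma 1.** *If a clairvoyant schedule for buffers of size $S$ gives rank $j$ the sum by slot $T$, then $\Phi_j(T)\ge S$. Moreover, on every trace,*
$$\Phi_j(T)\le\sum_{t<a}v_i(t)+\Phi_{ij}(a,T)\qquad(i\ne j,\ 1\le a\le T), \tag{2}$$
$$\Phi_j(T)\le\sum_{t\le\tau}v_i(t)+\sum_{\tau<t\le T}v_j(t)\qquad(\text{all } i,\ 0\le\tau\le T). \tag{3}$$

*Proof.* Fix $i\ne j$, nested sets $U_t$ as in the definition of $\Phi_{ij}(1,T)$, and all inputs except $x_i$. Call a message in slot $t$ *crossing* if it goes from $U_t$ to $U_t^c$. The sets $U_t^c$ only shrink. So, by induction over messages, the crossing messages determine everything that the ranks in $U_t^c$ know during slot $t$. They therefore determine the output of $j$, and hence $x_i$. Their total length is at most $\sum_t h_t(U_t)$, so this sum is at least $S$.

For (2), extend a minimizing sequence by $U_t=\{i\}$ for $t<a$. For (3) with $i\ne j$, take $U_t=\{i\}$ up to slot $\tau$ and $U_t=\{j\}^c$ afterwards. The case $i=j$ follows from the case $\tau=0$. ∎

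**Lemma 2.** *The hosts in Algorithm 1 can be chosen as required, and each step uses at most a quarter of each rank's volume in each direction.*

*Proof.* Suppose rank $i$ deposits $N$ stripes. List each host $r$ consecutively $Nkv_r/V$ times, and assign position $l$ of the list to stripe $l \bmod N$. The skew bound gives $kv_r\le V$, so no host appears more than $N$ times. Each stripe therefore gets $k$ distinct hosts.

In step 1, rank $i$ sends rank $r$ at most $v_iv_r/(4V)$ symbols. Step 2 returns the same amount. Each mixing step sends $v_iv_r/(4V)$ symbols per ordered pair, summed over the $R$ registers. Summing over partners proves the claim. ∎

Now fix one version of one register. Let $K_r\subseteq\mathbb F^B$ be the span of the coefficient vectors of the equations that rank $r$ holds about it. If $r$ holds a different version, then $K_r=0$. Write $K(W)=\sum_{r\in W}K_r$.

**Lemma 3.** *Suppose each rank $r$ sends $a_{rj}$ vectors of $K_r$ to each rank $j$. The vectors can be chosen so that the new spaces $K'$ satisfy, for all sets $W$ simultaneously,*
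$$\dim K'(W)\ge\min_{W'\supseteq W}\Big(\dim K(W')+\sum_{r\notin W',\,j\in W}a_{rj}\Big).$$

*Proof.* We use the defect form of Rado's theorem [17]. For subspaces $E_1,\dots,E_N$, the largest dimension spanned by vectors $e_l\in E_l$ is
$$\min_{I\subseteq[N]}\Big(\dim\sum_{l\in I}E_l+N-|I|\Big).$$

Fix $W$. Apply the theorem modulo $K(W)$, with one subspace for each vector entering $W$ from outside. Given $I$, let $W'$ consist of $W$ and the senders that occur in $I$. Then $N-|I|\ge\sum_{r\notin W',j\in W}a_{rj}$. So some choice of vectors achieves the bound for this $W$.

Write each transmitted vector in a basis of its sender's space, with indeterminate coefficients. Form the matrix whose rows are a basis of $K(W)$ and the vectors entering $W$. We have just shown that some minor of the required size is a nonzero polynomial. It has degree at most one in each variable, because each variable occurs in one row. The product of these minors over all $W$ is nonzero and has degree at most $2^n<|\mathbb F|$ in each variable. It is therefore nonzero at some point, and we use that point. ∎

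This choice uses no information about future slots. It is made separately for each register and version. To avoid searching for it, one can use random coefficients, which fail with probability at most $2^nB/|\mathbb F|$ per application by the Schwartz–Zippel lemma.

**Lemma 4.** *Suppose rank $i$ knows the final value of a register before the mixing steps of slot $a$. If $\Phi_{ij}(a,T)\ge4\rho s$, then rank $j$ knows it after slot $T$.*

*Proof.* No rank discards the final version. Start from $W=\{j\}$ at the end of slot $T$ and apply Lemma 3 backwards through all mixing steps down to slot $a$, each time passing to a minimizing $W'$.

If the last set reached contains $i$, it has dimension $B$, and we are done. Otherwise, the complements of these sets form a chain that increases with time. Every member of the chain contains $i$ and omits $j$.

Let $U^0\subseteq U^1\subseteq U^2$ be the members before, between and after the two mixing steps of slot $t$. That slot contributes
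$$\frac1{4R}\cdot\frac{v_t(U^0)\,v_t\big((U^1)^c\big)+v_t(U^1)\,v_t\big((U^2)^c\big)}{V}$$
to the lower bound on the dimension. The second factor is a weighted average of $v_t(U^0)$ and $v_t((U^2)^c)$. It is therefore at least $h_t(U_t)$ for some $U_t\in\{U^0,U^2\}$.

The sets $U_t$ are nested, so the dimension at $j$ is at least
$$\frac{\Phi_{ij}(a,T)}{4R}\ge\frac{\rho s}{R}=B.\qquad∎$$

**Proof of Theorem 1.** Assume $\Phi_j(T)\ge4(\rho+1)s$. By (3) with $\tau=T$, every rank has total volume at least $4s$. So all deposits are complete by slot $T$.

A register that never received a deposit is known to be zero. For any other register, let $a$ be the last slot in which it received one, and let $i$ be a depositor in that slot. The receipt gives $i$ the final value before mixing. If $i=j$, we are done.

Otherwise, $i$ still had data to deposit in slot $a$, so $\sum_{t<a}v_i(t)<4s$. By (2), $\Phi_{ij}(a,T)\ge4\rho s$, and Lemma 4 applies.

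Thus $j$ knows every register and computes the sum by (1). Lemma 1 gives the competitive ratio. ∎

**Remark 1 (unknown skew).** In each slot, use in place of $k$ the largest power of two $k'\le V/\max_r v_r$. Fix the stripes once, split them into $k'$ blocks when depositing, and keep a separate ledger for each $k'$. The sum is obtained by adding (1) over the ledgers. Every $k'$ used exceeds $k/2$, so the ledgers in use have total size below $4\rho s$. Divide the mixing budget among their registers in proportion to size. The proof then applies with $4\rho$ in place of $\rho$ and gives ratio $16\rho+4$.

## B LedgAR for Small Skew

**Storage.** Fix $\kappa>n/2$ and let a stripe have $e=2\kappa-n$ symbols. Choose distinct points $\xi_1,\dots,\xi_n,\eta_1,\dots,\eta_e\in\mathbb F$.

To *write* a stripe to a set $H$ of $\kappa$ hosts, take the polynomial $P$ of degree less than $\kappa$ that equals the stripe at $\eta_1,\dots,\eta_e$ and vanishes at $\xi_r$ for $r\notin H$. These are exactly $e+n-\kappa=\kappa$ conditions. Each host $r\in H$ adds $P(\xi_r)$ to its register.

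After all ranks have written the stripe, all $n$ registers hold evaluations of the sum of their polynomials. A rank can therefore *read* the summed stripe from any $\kappa$ hosts by interpolation.

**Lemma 5.** *Suppose that in slot $t$ every rank $i$ writes its next $\theta v_i(t)$ symbols, or whatever remains. Rank $j$ then reads as much as it can of the prefix written by all ranks, up to $\theta v'_j(t)$ further symbols. Rank $j$ finishes by slot $T$ if, for all $i$ and $0\le\tau\le T$,*
$$E(i,\tau):=\sum_{t\le\tau}v_i(t)+\sum_{\tau<t\le T}v'_j(t)\ge s/\theta.$$

*Proof.* The prefix written by all ranks has length $F(\tau)=\min\{s,\ \min_i\theta\sum_{t\le\tau}v_i(t)\}$. The amount read satisfies $y(0)=0$ and $y(t)=\min\{F(t),\ y(t-1)+\theta v'_j(t)\}$. Hence
$$y(T)=\min_{0\le\tau\le T}\Big(F(\tau)+\theta\sum_{\tau<t\le T}v'_j(t)\Big)\ge s.\qquad∎$$

**Proof of Theorem 2(a).** Take $\kappa=k$, $\theta=e/(2k)$ and $v'_j=v_j$. Choose hosts for writes and reads as in Lemma 2. Writing and reading each put at most $v_iv_r/(2V)$ symbols on each ordered pair, so the volumes are respected. Since $1/\theta=2/(2-\rho)$, the claim follows from (3), Lemma 5 and Lemma 1. ∎

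**Proof of Theorem 2(b).** Put $g=\lceil\delta n\rceil$, so that $f\le\delta g$ and $g\le2\delta n$. Take $\kappa=n-2g$ and $\theta=e/n\ge1-8\delta$. Every rank writes in every slot until it is done. Reading is scheduled in two phases.

- **Phase 1** lasts while more than $g$ ranks have data left to write at the start of the slot. Only ranks below full speed read. The hosts are any $\kappa$ ranks at full speed.
- **Phase 2** follows. All ranks read. The hosts are $\kappa$ ranks at full speed that have finished writing. There are at least $n-f-g\ge\kappa$ such ranks.

A writer or reader of volume $v$ exchanges at most $\theta v/e=v/n$ symbols with each host, so non-hosts respect their volumes. In Phase 1, a host receives at most $b$ and sends at most $(\kappa+f)b/n\le b$. In Phase 2, it sends at most $b$ and receives at most $(\kappa+g)b/n\le b$.

Suppose slot $t+1$ is in Phase 1. The ranks together lost at most $fbt$ volume in the first $t$ slots. So one of the more than $g$ unfinished writers had volume at least $(1-\delta)bt$, which forces $\theta(1-\delta)bt<s$. The length $\tau_0$ of Phase 1 therefore satisfies
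$$b\tau_0\le s^+:=\frac{s}{\theta(1-\delta)}+\delta s=(1+O(\delta))s.$$

Let $v'_j(t)=v_j(t)$ when $j$ is allowed to read, and $v'_j(t)=0$ otherwise. By Lemma 5, it suffices to show $E(i,\tau)\ge s^+$.

(i) Replacing $v_j$ by $v'_j$ loses at most $b\tau_0$. By (3), $E\ge\Phi_j(T)-s^+\ge s^+$.

(ii) If $\tau\ge\tau_0$, or if $j$ is below full speed throughout Phase 1, then $E\ge\Phi_j(T)\ge s^+$. Otherwise $j$ runs at full speed throughout Phase 2, and $E\ge b(T-\tau_0)\ge s^+$.

(iii) If $\tau\ge\tau_0$, then $E\ge bT-2\Delta\ge s^+$. Otherwise $E\ge b(T-\tau_0)-\Delta\ge s^+$. ∎

## C Proofs of the Lower Bounds

Let $S=cs$. In every slot below, the running ranks have equal volumes and all other ranks have volume zero. A *wide* slot has volume $nS$. In a wide slot, a clairvoyant schedule can give every running rank all input buffers known to any of them, by passing each buffer along a chain.

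### Proof of Theorem 3

Let $m=\lfloor\rho/(20d)\rfloor$, which we may assume is positive, and let $w=2m-1\le k^d$. Designate $w$ *source* ranks, with inputs $X_1,\dots,X_w$. Reserve a disjoint set $Z$ of $k$ ranks and fix $z\in Z$. For $A\subseteq[w]$, write $\Sigma_A=\sum_{g\in A}X_g$.

The trace opens with a wide slot in which all non-sources run. A non-source outside $Z$ is *fresh* if it has not run since then. Fresh ranks and delegates are always chosen in order of index.

**Committees.** A *committee for $A$* is a set of $k$ ranks founded in one of two ways.

- A committee for $\{g\}$ is founded by a wide slot containing source $g$ and $k$ fresh ranks.
- A committee for a union of sets is founded by a wide slot containing $k$ fresh ranks and one *delegate* from a committee for each set. An empty union needs no delegates.

Each member serves as a delegate at most once, and then stalls until the last slot. When a committee has only one unused member left, that member immediately founds a replacement committee for the same set. By induction, what an unused member of a committee for $A$ knows depends on no source outside $A$. A clairvoyant schedule can give it $X_g$ for every $g\in A$.

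To *probe* a newly founded committee, run it together with one fresh *messenger* for one slot of volume $S$.

**The trace.** Draw a uniform permutation $\pi$ of $[w]$ and set
$$A_i=[w]\setminus\{\pi_1,\dots,\pi_{i-1}\}\quad(1\le i\le m),\qquad A_0=\{\pi_1,\dots,\pi_m\}.$$

Fix a tree of arity at most $k$ whose leaves are $[w]$, all at depth $d$. The trace continues as follows.

1. Found a committee at every node of the tree, from the bottom up. Probe the root, which is a committee for $A_1$.
2. For $i=2,\dots,m$, remove leaf $\pi_{i-1}$ from the tree, found new committees at its $d$ ancestors, and probe the new root, which is a committee for $A_i$.
3. Found a committee for $A_0$ directly from the leaf committees, and probe it.

Call the messenger for $A_i$ *messenger $i$*. For $i\ge1$, the trace up to its probe depends only on $\pi_1,\dots,\pi_{i-1}$.

Next comes one wide slot, the *ending*, in which $Z$ runs together with one of the following:

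- messenger $i$ and the sources outside $A_i$, for some $0\le i\le m$; or
- messengers $i$ and $0$, for some $1\le i\le m$.

In a last wide slot, every rank except $z$ runs. At least $k$ ranks run in every slot, so the skew is at most $\rho$.

**There are enough ranks.** Excluding replacements, we found at most $(d+1)w+d(m-1)+1\le5dm$ committees. They use at most $5dmk+m$ delegates. Each replacement is preceded by $k-1$ such delegations from the committee it replaces, so there are at most $11dm$ replacements. Including $Z$, the sources and the messengers, we use at most
$$16dmk+k+3m\le20dmk\le n$$
ranks.

**A clairvoyant schedule succeeds for every ending.** Rank $z$ learns the non-source inputs in the opening slot. For an ending of the first type, messenger $i$ carries $\Sigma_{A_i}$ and the remaining sources deliver their own inputs. For the second type, messenger $i$ carries $\Sigma_{A_i}$ and messenger $0$ carries $\Sigma_{A_0\setminus A_i}$. This suffices because $A_i\cup A_0=[w]$. Rank $z$ passes the total to another member of $Z$, which distributes it in the last slot.

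Consequently, for every ending, the online algorithm must give $z$ the sum by the end of that slot with probability at least $3/4$.

**What the messengers must carry.** Set all non-source inputs to zero. Let the $X_g$ be independent and uniform, each with $L\ge8$ bits of entropy. Let $M_i$ be the data that messenger $i$ receives during its probe. From now on, all entropies are conditioned on $\pi$ and the coins. Then $M_i$ is a function of $(X_g)_{g\in A_i}$, it satisfies $H(M_i)\le cL$, and it does not depend on the ending.

From $M_i$ alone we can simulate the first type of ending with the sources outside $A_i$ set to zero. This recovers $\Sigma_{A_i}$ with error probability at most $1/4$. From $(M_i,M_0)$ we can simulate the second type and recover $\Sigma_{[w]}$ with error probability at most $1/4$. So, with error probability at most $3/4$, the pair $(M_i,M_0)$ yields
$$\Sigma_{A_i}+\Sigma_{A_0}-\Sigma_{[w]}=X_{\pi_i}+\dots+X_{\pi_m}.$$

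Put $Y_i=(X_{\pi_{i+1}},\dots,X_{\pi_m})$. Fano's inequality gives
$$I(X_{\pi_i};M_i,M_0\mid Y_i)\ge L/4-1.$$
Given $X_{\pi_i}$ and $Y_i$, the messages $M_i$ and $M_0$ depend on disjoint sets of inputs and are therefore independent. Hence
$$L/4-1\le I(X_{\pi_i};M_0\mid Y_i)+I(X_{\pi_i};M_i\mid Y_i). \tag{4}$$

By the chain rule, the first terms on the right of (4) sum over $i$ to at most $H(M_0)\le cL$.

For the second term, fix the coins and all of $\pi_1,\dots,\pi_m$ except $\pi_i$. This fixes the function that computes $M_i$, and leaves $\pi_i$ uniform on a set $G$ of $w-(m-1)=m$ indices. Since the inputs are independent,
$$\sum_{g\in G}I(X_g;M_i\mid Y_i)\le I\big((X_g)_{g\in G};M_i\mid Y_i\big)\le cL.$$
Averaging shows that the second term is at most $cL/m$.

Summing (4) over $i=1,\dots,m$ gives $m(L/4-1)\le2cL$. Since $L\ge8$, we conclude that $c\ge m/16$. ∎

### Proof of Theorem 4

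Split the ranks into sets $A,C,Z$ of size $k=n/3$, and put $h=k/2$. Fix $y\in A$ and $z\in Z$. For a set $J\subseteq C$ of size $h$, consider five slots:

1. All ranks except $y$ run in a wide slot.
2. $A$ runs in a wide slot.
3. $A\cup C$ runs with volume $S/h$.
4. $J\cup Z$ runs in a wide slot.
5. All ranks except $z$ run in a wide slot.

The skew is at most 3. A clairvoyant schedule gives $Z$ all inputs except $x_y$ in slot 1, and spreads $x_y$ through $A$ in slot 2. In slot 3, $h$ members of $A$ send the $h$ distinct pieces of $x_y$ to $J$. The ranks in $Z$ obtain the sum in slot 4, and everyone else obtains it in slot 5.

An online algorithm executes slots 1–3 without knowing $J$. In slot 3, the ranks in $C$ receive at most $kS/h=2cs$ symbols in total. So some coordinate reaches at most $2c$ members of $C$ in that slot. If $2c\le h$, choose $J$ to avoid those members. Then the output of $z$ in that coordinate does not depend on $x_y$, so it is wrong on some input. Therefore $c>h/2=n/12$. ∎

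### Proof of Proposition 1

Let all ranks run for one slot of volume $S$, followed by a wide slot for all ranks except one, $z$.

In the first slot, a clairvoyant schedule sums the other inputs along a chain that ends at $z$, while $z$ sends its own input to the first rank of the chain. Each rank sends one buffer and receives one buffer, and $z$ learns the sum. The other ranks finish in the wide slot.

So the online algorithm must finish at $z$ during the first slot. It does not yet know $z$, so it must finish at every rank during that slot, using volume $cs$ per rank. ∎
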